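# Strict Subadditivity of the Wasserstein ICA Contrast via One Explicit Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Independent Component Analysis (ICA) can be solved by maximizing the squared $L_2$-Wasserstein distance between projections of the data and a standard Gaussian. The method rests on a strict inequality: a genuine mixture of independent sources has a smaller contrast than the weighted average of their contrasts. Earlier proofs first obtain the non-strict inequality and then exclude equality through the uniqueness of optimal couplings, which leads to a functional equation. We give a proof that needs neither. We write down a cheaper coupling, whose saving is the gap in one Cauchy–Schwarz inequality. The sources need only have finite variance. A few more lines give a quantitative margin, which also covers sources with atoms or heavy tails.

## 1 Introduction

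Linear ICA (Comon 1994) is the problem of reconstructing independent sources $\mathbf Z=(Z_1,\dots,Z_d)^\top$, at most one of them Gaussian, from an invertible linear mixture. After whitening, each candidate component has the form $\alpha^\top\mathbf Z$ for a unit vector $\alpha$. Jha, Besserve and Buchholz (2026) score a candidate by $W_2^2(\alpha^\top\mathbf Z,\Gamma)$, where $\Gamma$ is standard normal. Their main theorem (their Theorem 3, and Theorem 1 below) implies that only individual sources maximize this score.

**Related work.** The non-strict inequality is classical (Mallows 1972; Bickel and Freedman 1981). One writes $Z_i=h_i(N_i)$, with $h_i$ monotone and the $N_i$ independent standard normal, and couples $\alpha^\top\mathbf Z$ with $\alpha^\top\mathbf N$. Strictness goes back to Tanaka (1973). In the established argument, equality makes this coupling optimal, so the uniqueness theorem for optimal couplings gives a monotone $h$ with

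$$\sum_i\alpha_ih_i(N_i)=h\Big(\sum_i\alpha_iN_i\Big)\quad\text{almost surely.}\tag{1}$$

One must then show that (1) has only affine solutions.

Johnson and Samworth (2005) do this for two summands with a projection inequality from Brown (1982) and Johnson and Barron (2004). Jha et al. differentiate the comonotonicity condition, using regularity theory for transport maps, and their proof covers smooth positive densities. Laplante, Ambroise and Humbert (2026) prove the general statement using both existence and uniqueness in Brenier's theorem. The shortest version known to us removes the null set in (1) by monotonicity and then solves Cauchy's functional equation. We attribute that version to Tanaka from memory.

Two ideas used below come from work on the entropy power inequality. Eldan and Mikulincer (2020, Section 2) combine two Brownian motions with random weights proportional to local diffusion coefficients, and bound the entropy deficit by the gap between a quadratic and an arithmetic mean. Our coupling is a one-step analogue of theirs, with quantile maps in place of the Föllmer process and no stochastic calculus. The observation that slopes which are independent and equal must be constant is used by Rioul (2017).

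**Our contribution.** We prove the theorem at full strength without passing through (1).

- The distance $W_2(\alpha^\top\mathbf Z,\Gamma)$ enters only through its definition as an infimum. Nothing about the optimal coupling of the mixture is used.
- There is no functional equation to solve. The only analysis left concerns one function of one variable: a slight Gaussian smoothing of a non-affine monotone function is non-affine.
- One computation handles every $d$, all signs of the weights and all source laws. It also measures the gap (Proposition 1).

## 2 The $W_2^2$ Contrast

For square-integrable $X$ and $Y$, let $W_2^2(X,Y)$ be the infimum of $\mathbb E(X'-Y')^2$ over all pairs with $X'\sim X$ and $Y'\sim Y$. We write $\varphi$ and $\Phi$ for the density and c.d.f. of $\Gamma$, and $\|\cdot\|$ for the Euclidean norm.

We take one fact from optimal transport, the quantile formula for $W_2$ on the line (Villani 2003, Theorem 2.18). If $Z_i$ is square-integrable with quantile function $F_i^{-1}$, then the non-decreasing map $h_i=F_i^{-1}\circ\Phi$ satisfies

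$$h_i(\Gamma)\sim Z_i,\qquad v_i:=W_2^2(Z_i,\Gamma)=\mathbb E\big(h_i(\Gamma)-\Gamma\big)^2.\tag{2}$$

**A single component.**

**Theorem 1** (Jha et al. 2026, Theorem 3). *Let $Z_1,\dots,Z_d$ be independent with mean zero and variance one, and suppose that at most one is Gaussian. If $\|\alpha\|=1$ and $\alpha$ has at least two nonzero entries, then*

$$W_2^2(\alpha^\top\mathbf Z,\Gamma)<\sum_{i=1}^d\alpha_i^2\,W_2^2(Z_i,\Gamma).$$

The complete proof is in Appendix A.1.

*Proof Sketch.* Split the Gaussian vector that generates the sources into independent parts, $\mathbf N=\mathbf U+s\mathbf V$. The usual Gaussian partner of the mixture is $\alpha^\top\mathbf U+s\,\alpha^\top\mathbf V$. It stays standard normal if the second $\alpha$ is replaced by any unit vector chosen after seeing $\mathbf U$. The best choice points along $(\alpha_im_i)_i$, where

$$m_i=\mathbb E[Z_iV_i\mid U_i]$$

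is $s$ times a smoothed slope of $h_i$ at $U_i$. This choice beats $\alpha$ unless the slopes of the participating sources agree. Independent slopes can agree only by being constant, which is the Gaussian case.

**Corollary 1.** *For sources as in Theorem 1, every maximizer of $W_2^2(\alpha^\top\mathbf Z,\Gamma)$ on the unit sphere is one of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$.*

Indeed, any other unit vector scores less than $\sum_i\alpha_i^2v_i\le\max_iv_i$.

**All components.** Summing Theorem 1 over the rows of an orthogonal matrix, whose columns also have unit norm, recovers the second corollary of Jha et al.

**Corollary 2.** *For sources as in Theorem 1 and $\mathbf B\in\mathrm O(d)$ with rows $\mathbf b_i^\top$, we have $\sum_iW_2^2(\mathbf b_i^\top\mathbf Z,\Gamma)\le\sum_jv_j$. Equality holds exactly for signed permutation matrices.*

## 3 Quantitative Properties of the $W_2^2$ Contrast

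**A margin for all sources.** Because the coupling is explicit, its saving can be bounded from below.

**Proposition 1.** *Let $d\ge2$ and let the sources be as in Theorem 1. For every $s\in(0,1)$ and every unit vector $\alpha$,*

$$\sum_i\alpha_i^2v_i-W_2^2(\alpha^\top\mathbf Z,\Gamma)\ \ge\ c_s\big(1-\|\alpha\|_4^4\big),\qquad c_s:=\frac s2\min_{i<j}\big(\mathbb E|m_i-m_j|\big)^2,$$

*with $m_i$ as in Appendix A.1. The constant $c_s$ does not depend on $\alpha$ and is positive for all sufficiently small $s$.*

The proof is in Appendix A.2. Proposition 3 of Jha et al. gives a margin with the same factor $1-\|\alpha\|_4^4$ for strongly log-concave sources, using Hermite expansions and Caffarelli's contraction theorem. They note that their bound becomes vacuous for sources with atoms or with tails heavier than Gaussian. Proposition 1 covers those cases. Its constant has a different form, and we do not claim that it improves on theirs where both apply.

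## 4 Conclusion

The Wasserstein contrast identifies independent components because the standard coupling of a genuine mixture can always be improved, by shifting Gaussian weight towards the sources whose quantile maps are locally steeper. Carrying out this improvement once gives the inequality, its strictness and a margin.

## 5 Use of Large Language Models

This note, including its proofs, was written by a language model (Claude, Anthropic). It has not been independently verified.

# Appendix

## A Proofs of the Contrast Bounds

### A.1 Full Proof of Theorem 1: Strict Subadditivity

**Step 1: A cheaper coupling.** Fix $s\in(0,1)$. Let $\mathbf U\sim\mathcal N(0,(1-s^2)\mathbf I_d)$ and $\mathbf V\sim\mathcal N(0,\mathbf I_d)$ be independent, and put $\mathbf N=\mathbf U+s\mathbf V$. By (2) we may take $Z_i=h_i(N_i)$. Define

$$S=\alpha^\top\mathbf Z,\qquad m_i=\mathbb E[Z_iV_i\mid U_i],\qquad \mathbf w=\mathbb E[S\mathbf V\mid\mathbf U].$$

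Given $\mathbf U$, the variable $V_i$ is centered and independent of $Z_j$ for $j\ne i$. Hence $w_i=\alpha_im_i$.

Let $\beta$ be a unit vector that is a measurable function of $\mathbf U$. Given $\mathbf U$, the variable $\beta^\top\mathbf V$ is standard normal, so it is independent of $\mathbf U$. Therefore

$$G_\beta=\alpha^\top\mathbf U+s\,\beta^\top\mathbf V$$

is standard normal, and the coupling $(S,G_\beta)$ costs

$$\mathbb E(S-G_\beta)^2=2-2\,\mathbb E[S\,\alpha^\top\mathbf U]-2s\,\mathbb E[\beta^\top\mathbf w].$$

For $\beta=\alpha$ the cost equals $\mathbb E\big(\sum_i\alpha_i(Z_i-N_i)\big)^2=\sum_i\alpha_i^2v_i$, because the summands are independent and centered. Taking instead $\beta=\mathbf w/\|\mathbf w\|$ (and $\beta=\alpha$ where $\mathbf w=0$) changes only the last term, and gives

$$W_2^2(S,\Gamma)\ \le\ \sum_i\alpha_i^2v_i-2s\,\mathbb E\big[\|\mathbf w\|-\alpha^\top\mathbf w\big].\tag{3}$$

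**Step 2: No saving forces constant slopes.** Choose $i\ne j$ with $\alpha_i\alpha_j\neq0$ and $Z_i$ non-Gaussian, as the hypotheses allow. By Cauchy–Schwarz, the expectation in (3) is positive unless $\mathbf w=\|\mathbf w\|\alpha$ almost surely. In that case $m_i=\|\mathbf w\|=m_j$ almost surely. Since $m_i$ and $m_j$ are independent, $m_i$ is then almost surely constant. It remains to find an $s$ for which it is not.

**Step 3: If $Z_i$ is non-Gaussian, $m_i$ is non-constant for all small $s$.** Consider the smoothed map

$$g_s(u)=\mathbb E\,h_i(u+s\Gamma)=\frac1s\int h_i(x)\,\varphi\Big(\frac{x-u}{s}\Big)\,dx.$$

Since $s<1$, the kernel and its $u$-derivative are bounded by a constant times $\varphi(x)$, locally uniformly in $u$. As $h_i\varphi$ is integrable, the integral converges absolutely and $g_s$ is $C^1$, with $s\,g_s'(u)=\mathbb E[h_i(u+s\Gamma)\Gamma]$. Thus $m_i=s\,g_s'(U_i)$. Because $U_i$ has a positive density, $m_i$ is almost surely constant only if $g_s$ is affine.

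Suppose $g_s$ were affine along a sequence $s\to0$. For $s\le\frac12$, monotonicity gives

$$|h_i(u+s\Gamma)-h_i(u)|\le|h_i(u+\Gamma/2)-h_i(u)|.$$

By dominated convergence, $g_s(u)\to h_i(u)$ at every continuity point of $h_i$. Affine functions that converge at two points have an affine limit. So $h_i$ would agree with an affine function outside a countable set, and $Z_i\sim h_i(\Gamma)$ would be Gaussian, a contradiction. $\qquad\blacksquare$

### A.2 Proof of Proposition 1: Quantitative Margin

Inequality (3) holds for every unit vector $\alpha$ and every $s\in(0,1)$. Put

$$D_{ij}=\alpha_jw_i-\alpha_iw_j=\alpha_i\alpha_j(m_i-m_j).$$

Lagrange's identity gives

$$\sum_{i<j}D_{ij}^2=\|\mathbf w\|^2-(\alpha^\top\mathbf w)^2\le2\|\mathbf w\|\big(\|\mathbf w\|-\alpha^\top\mathbf w\big).$$

This is the scalar counterpart of Lemma 1 of Eldan and Mikulincer (2020).

Conditional Cauchy–Schwarz gives $m_i^2\le\mathbb E[Z_i^2\mid U_i]$, so $\mathbb E\|\mathbf w\|^2\le1$ and hence $\mathbb E\|\mathbf w\|\le1$. Each $D_{ij}$ vanishes where $\mathbf w=0$, and there we read $0/0$ as $0$. By (3) and one more application of Cauchy–Schwarz,

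$$\sum_i\alpha_i^2v_i-W_2^2(S,\Gamma)\ \ge\ s\sum_{i<j}\mathbb E\frac{D_{ij}^2}{\|\mathbf w\|}\ \ge\ s\sum_{i<j}\big(\mathbb E|D_{ij}|\big)^2\ \ge\ 2c_s\sum_{i<j}\alpha_i^2\alpha_j^2=c_s\big(1-\|\alpha\|_4^4\big).$$

The $m_i$ do not depend on $\alpha$. By Step 3, once $s$ is small enough, $m_i$ is non-constant for every non-Gaussian source. Every pair $i<j$ contains such a source, so independence gives $\mathbb E|m_i-m_j|>0$. Hence $c_s>0$. $\qquad\blacksquare$
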